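# Optimal Sample Complexity of Risk-Aware Reinforcement Learning with Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baheri proposed controlling risk in reinforcement learning (RL) by penalizing the optimal transport (OT) cost between a policy's state distribution and a target distribution. The resulting safety theorems concern an exact minimizer, which an agent with unknown dynamics cannot compute. We determine, up to logarithmic factors, the cost of learning such a policy to accuracy $\varepsilon$. With $S$ states, $A$ actions, and effective horizon or mixing bound $H$, it takes $\widetilde\Theta(SAH/\varepsilon^2)$ simulator queries. The upper bound holds for every Lipschitz concave objective and every accuracy, and it improves the previous bound for this class by a factor $H$. In contrast with ordinary RL, the queries must be adaptive: if they are fixed in advance, the complexity is $\widetilde\Theta(S^2AH/\varepsilon^2)$. We also show that OT minimizers need not maximize visits to states near the target, and we give a visitation guarantee that does hold.

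## I. INTRODUCTION

An RL agent in a safety-critical system is judged by where it spends its time as well as by the reward it earns. Baheri [1] expresses this preference through a target *risk distribution* on states and an OT penalty for departing from it. Theorem 1 of [1] identifies the OT minimizer as the safest policy, and Theorem 4 asserts that it maximizes visits to states near the target. Neither says whether that policy can be learned. Later work develops Q-learning variants [2]; see [3] for a survey.

The strongest applicable guarantees come from RL with concave utilities [4]. We quote them for per-step objectives, so the familiar discounted rate $SAH^3/\varepsilon^2$ reads $SAH/\varepsilon^2$. That rate is optimal for a linear reward [7], [8], and the linear problem was recently settled up to constants with non-adaptive sampling [9]. For Lipschitz concave objectives, Wasserstein penalties included, Zhang, Bedi, Wang and Koppel [5] obtain $\widetilde O(SAH^2/\varepsilon^2)$. This is the closest earlier result and the best we know for the class. Jin and Sidford [6] have the same quadratic dependence on the mixing time for constrained problems.

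Other approaches also lose a polynomial factor here. The optimal rate is known for one constraint [10], but its extension [11] pays for the number of constraints. Learning all mixtures of $m$ rewards at once costs an extra factor $\min\{S,\log m\}$ [12], and an OT cost can involve exponentially many dual rewards. Optimal regret bounds for adversarial episodic problems are now available [13], [14]. Even if they are used in the game reduction of [4], unrolling a discounted problem into $H$ layers gives a bound of order $SAH^2/\varepsilon^2$ transitions.

We close the gap with a cutting-plane method that replaces the samples of a state-action pair whenever it uses them in a cut. Our contributions are as follows.

- We strengthen Theorem 1 of [1] to a guarantee for a *learned* policy, using $\widetilde O(SAH/\varepsilon^2)$ samples. The result covers all Lipschitz concave objectives, for both stationary and discounted distributions.
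- We prove that this rate is optimal for the pure OT objective, and that non-adaptive sampling loses a factor $S$.
- We refute Theorem 4 of [1], and we show how to enforce any number of visitation requirements at a sample cost independent of their number.

## II. PRELIMINARIES

### A. Reinforcement Learning

Consider a Markov decision process (MDP) with finite state and action sets $\mathcal S,\mathcal A$ of sizes $S,A$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $K=SA\ge2$. The next-state law $P_z$ of a pair $z=(s,a)$ is unknown. A *query* at $z$ returns an independent sample from $P_z$. Policies are stationary and may be randomized. We write $P_zh$ for the mean of $h$ under $P_z$, $e_s$ for the point mass at $s$, and $[x]_+=\max\{x,0\}$. The notation $\widetilde O$ hides logarithmic factors.

**Assumption 1.** A number $H\ge1$ is known with the following property. For every policy $\pi$ and every $g\in[0,1]^{\mathcal Z}$, there are $\rho\in\mathbb R$ and $h\in[0,H]^{\mathcal S}$ such that

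$$\sum_a\pi(a|s)\big(g(s,a)+P_{s,a}h\big)=\rho+h(s)\quad\text{for all }s.\tag{1}$$

Averaging (1) under any stationary state-action distribution $d$ of $\pi$ gives $\rho=\langle g,d\rangle$. Since $g$ is arbitrary, this distribution is unique. We call it $d_\pi$ and its state marginal $p_\pi$. The vectors $d_\pi$ form a polytope: they are exactly the distributions $d$ whose state marginal $p_d$ equals $\sum_zd(z)P_z$.

The assumption covers two standard settings.

*Mixing MDPs.* Suppose that under every policy and from every start, the chain is within $1/4$ of its stationary distribution in total variation (TV) after $t_{\rm mix}$ steps. Let $P_\pi$ and $g_\pi$ be the induced kernel and reward. Then $h=\sum_{t\ge0}(P_\pi^tg_\pi-\rho)$ solves (1) and has oscillation at most $\sum_t2^{-\lfloor t/t_{\rm mix}\rfloor}$. After a shift, $H=2t_{\rm mix}$ works.

*Discounted MDPs.* Given a discount $\gamma$ and a known initial law $\mu$, use the restart kernel $\gamma P_z+(1-\gamma)\mu$, which can be sampled with one query. Its stationary distribution is the normalized discounted occupancy measure. The discounted value function solves (1) for this kernel, so $H=1/(1-\gamma)$ works.

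### B. Optimal Transport Theory

For a cost $c:\mathcal S\times\mathcal S\to[0,C]$, let $D_{OT}(p,q)$ be the minimum of $\mathbb E\,c(X,Y)$ over couplings with $X\sim p$ and $Y\sim q$. Mixing couplings shows that $D_{OT}(\cdot,q)$ is convex. Gluing an optimal coupling to a maximal coupling of $p$ and $p'$ gives

$$|D_{OT}(p,q)-D_{OT}(p',q)|\le C\,\mathrm{TV}(p,p').$$

The cost in [1] is the squared Euclidean distance. If the states are the vertices of a regular simplex with unit edges, this cost is $\mathbf 1\{s\ne s'\}$ and $D_{OT}=\mathrm{TV}$.

## III. LEARNING RISK-AWARE POLICIES WITH OPTIMAL TRANSPORT

**Problem Formulation.** Given a known reward $R$, a risk distribution $p_r$, and a weight $\lambda\ge0$, the agent maximizes $J(d_\pi)$, where

$$J(d)=\langle R,d\rangle-\lambda D_{OT}(p_d,p_r).\tag{2}$$

Both terms use the same distribution, either stationary or discounted. The formulation in [1] pairs a discounted return with a stationary penalty. Its Theorems 1 and 4 involve no reward, so they correspond to $R=0$ in (2).

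The function $J$ is concave and $L$-Lipschitz in TV, with $L=\max R-\min R+\lambda C$. We treat any known concave $L$-Lipschitz function $F$ on the simplex $\Delta(\mathcal Z)$. For the rest of this section, rescale so that $L=1$.

Define $\psi(g)=\max_{q\in\Delta(\mathcal Z)}\{F(q)-\langle g,q\rangle\}$. Then

$$F(d)=\min_{g\in[0,1]^{\mathcal Z}}\{\psi(g)+\langle g,d\rangle\}.\tag{3}$$

Indeed, each term on the right is at least $F(d)$. If $d$ has full support, a supergradient $g$ at $d$ gives equality. Moving a little mass from $z$ to $z'$ shows that $g(z)-g(z')\le1$, so adding a constant places $g$ in $[0,1]^{\mathcal Z}$. Continuity and compactness extend (3) to the boundary.

**Algorithm.** Given $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, set $\eta=\varepsilon/4$ and

$$T=\Big\lceil24(K+S)\log\frac{96H}{\eta}\Big\rceil,\qquad n=\Big\lceil\frac H{\eta^2}\Big(70+\log\frac{2KT^2}{\delta}\Big)\Big\rceil.$$

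Let $\Theta=[0,1]^{\mathcal Z}\times[0,H]^{\mathcal S}$. Each pair $z=(s,a)$ holds a *current batch* of $n$ samples, with empirical law $\widehat P_z$. Write $\widehat D_z(v)=\widehat P_zv-v(s)$. Start with $U_0=0$. For $t=1,\dots,T$:

1. Let $\theta_t=(g_t,v_t)$ be the mean of the density on $\Theta$ proportional to $e^{-U_{t-1}}$.
2. Select the first pair $z_t$, in a fixed order, that maximizes $g_t(z)+\widehat D_z(v_t)$. Denote its current function $\widehat D_{z_t}$ by $\widehat D_t$.
3. By a fixed rule, choose $q_t$ attaining the maximum in $\psi(g_t)$. Define the affine *cut*
$$u_t(g,v)=\eta+(g-g_t)(z_t)-\langle g-g_t,q_t\rangle+\widehat D_t(v-v_t),$$
and set $U_t=U_{t-1}+[u_t]_+/\eta$.
4. Replace the batch of $z_t$ by a fresh one. Keep all other batches.

Finally, choose $x\in[0,1]^T$ to maximize $\min_{\theta\in\Theta}\sum_tx_tu_t(\theta)$, and output

$$\widehat\pi(a|s)\ \propto\sum_{t:\,z_t=(s,a)}x_t.\tag{4}$$

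At a state with total weight zero, use the uniform action law. The algorithm makes $(K+T)n$ queries.

Several ingredients have precedents. The dual form (3) is used in [4], and the analysis of (4) through the output policy's own Poisson equation follows [6]. Step 1 is a soft center-of-gravity method [16]; log-concave updates were used to tolerate corrupted feedback in [17]. The analysis of step 4 is related to holdout reuse [18] and leave-one-out arguments [19]. The exponential change of variables below comes from risk-sensitive control [20].

## IV. THEORETICAL RESULTS

We prove four results.

**Safety of the Learned Policy (Theorem 1):** The algorithm is nearly optimal after $\widetilde O(SAH/\varepsilon^2)$ queries.

**Optimality of the Rate (Theorem 2):** No algorithm improves this rate by more than logarithmic factors, even without a reward term.

**The Role of Adaptivity (Theorem 3):** Fixing the queries in advance multiplies the complexity by $S$.

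**State Visits (Theorem 4):** OT minimization alone does not maximize visits, but explicit visitation requirements can be met exactly.

**Theorem 1.** *Suppose Assumption 1 holds. Let $F$ be concave and $L$-Lipschitz in TV, let $0<\varepsilon\le L$ and $0<\delta<1$, and put $\ell=\log(400HL/\varepsilon)$. The algorithm, applied to $F/L$ with accuracy $\varepsilon/L$, makes*

$$O\Big(\frac{SAH\,L^2}{\varepsilon^2}\;\ell\,\log\frac{SA\ell}{\delta}\Big)$$

*queries. With probability at least $1-\delta$, its output satisfies $F(d_{\widehat\pi})\ge\max_\pi F(d_\pi)-\varepsilon$. In particular, this holds for the objective (2).*

**PROOF.** Assume $L=1$, and put $F^*=\max_\pi F(d_\pi)$ and $\beta=\eta/H$. For $z=(s,a)$, define upper and lower drifts

$$\Lambda_z^{\pm}(v)=\pm\frac1\beta\Big(\mathbb E_{s'\sim P_z}\,e^{\pm\beta(v(s')-v(s))}-1\Big).$$

For a fixed $v$ and a batch of $n$ independent samples, the inequality $1+y\le e^y$ gives

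$$\mathbb E\,e^{\beta n(\widehat D_z(v)-\Lambda_z^+(v))}\le1,\qquad\mathbb E\,e^{\beta n(\Lambda_z^-(v)-\widehat D_z(v))}\le1.\tag{5}$$

We regard all batches as drawn in advance, and write $(z,j)$ for the $j$th batch of $z$.

**Step 1: Two drift inequalities.** Fix a policy $\pi$ and $g\in[0,1]^{\mathcal Z}$. First, *every* $v\in[0,H]^{\mathcal S}$ satisfies

$$\max_z\{g(z)+\Lambda^-_z(v)\}\ge\langle g,d_\pi\rangle-\eta.\tag{6}$$

To see this, give $z=(s,a)$ the weight $w(z)=d_\pi(z)e^{-\beta v(s)}$. By stationarity,

$$\beta\sum_zw(z)\Lambda_z^-(v)=\sum_zd_\pi(z)\big(e^{-\beta v(s)}-P_ze^{-\beta v}\big)=0.$$

Also $\sum_zw(z)\le1$ and $w\ge e^{-\eta}d_\pi$. The $w$-weighted average of $g(z)+\Lambda_z^-(v)$ is therefore at least $e^{-\eta}\langle g,d_\pi\rangle$, which proves (6).

Second, *some* $v\in[0,H]^{\mathcal S}$ satisfies

$$\sum_a\pi(a|s)\big(g(s,a)+\Lambda^+_{s,a}(v)\big)\le\langle g,d_\pi\rangle+\eta\quad\text{for all }s.\tag{7}$$

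Take $h$ and $\rho=\langle g,d_\pi\rangle$ from (1), and set $v=\beta^{-1}\log(1+\beta h)$. Then $0\le v\le h$, and

$$\sum_a\pi(a|s)\Lambda^+_{s,a}(v)=\frac{P_\pi h(s)-h(s)}{1+\beta h(s)}=\frac{\rho-g_\pi(s)}{1+\beta h(s)}.$$

This is at most $\rho-g_\pi(s)+\eta$, because $|\rho-g_\pi(s)|\le1$ and $0\le\beta h(s)\le\eta$.

**Step 2: Current batches do not underestimate the lower drift.** We claim that, with probability at least $1-\delta/2$, in every round $t$ the current batch of every $z$ satisfies

$$\widehat D_z(v_t)\ge\Lambda_z^-(v_t)-\eta.\tag{8}$$

Fix $(z,j)$ with $j\le T$. Define an auxiliary run on the same batches, in which $z$ is excluded from the selection once it has been selected $j-1$ times. This run never reads batch $(z,j)$, so its iterates $v_t^{z,j}$ are independent of that batch. By (5) and Markov's inequality, batch $(z,j)$ violates (8) at $v_t^{z,j}$ with probability at most $e^{-\beta n\eta}\le\delta/(2KT^2)$. Take a union bound over $z$, $j$ and $t$.

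Now suppose batch $(z,j)$ is current in round $t$ of the true run. Then it was not selected in an earlier round. Deleting an unselected candidate does not change the first maximizer. By induction, the true and auxiliary runs make the same selections and cuts before round $t$. Hence $v_t=v_t^{z,j}$, and the claim follows.

On this event, the selection rule, (8), (6) for an optimal policy, and (3) give

$$\psi(g_t)+g_t(z_t)+\widehat D_t(v_t)\ge F^*-2\eta\quad\text{for all }t.\tag{9}$$

**Step 3: Selected batches overestimate little on average.** We claim that, with probability at least $1-\delta/2$,

$$\sum_{t=1}^T\big[\widehat D_t(v)-\Lambda^+_{z_t}(v)\big]_+\le\frac{\eta T}{16}\quad\text{for all }v\in[0,H]^{\mathcal S}.\tag{10}$$

On this cube, each function $\widehat D_z-\Lambda_z^\pm$ is Lipschitz in the supremum norm with constant $2+2e^\eta\le5$. The cube has a net $\mathcal N$ of radius $\eta/160$ with

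$$|\mathcal N|\le(96H/\eta)^S\le e^{T/24}.$$

The selected batches form a set $\{(z,j):j\le N_z\}$ with $\sum_zN_z=T$. There are at most $2^{T+K}\le4^T$ such sets.

Fix one such set and one $v\in\mathcal N$. The $T$ batches in the set are independent. For each of them, (5) and $e^{[y]_+}\le1+e^y$ give

$$\mathbb E\exp\big(\beta n[\widehat D_z(v)-\Lambda_z^+(v)]_+\big)\le2.$$

So the sum of their positive parts exceeds $\eta T/32$ with probability at most $2^Te^{-\beta n\eta T/32}$. The union bound over sets and net points is at most

$$\exp\Big(T\Big(\log8+\frac1{24}-\frac{n\eta^2}{32H}\Big)\Big)\le\frac\delta2,$$

since $\log8+1/24<70/32$ and $T\ge32$. Passing from the net to the cube adds at most $5T\eta/160=\eta T/32$. This proves (10).

**Step 4: Every point is cut substantially.** We use Grünbaum's inequality for log-concave densities [15, Lemma 5.12]: every halfspace containing the mean has probability at least $1/e$.

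Let $\Phi_t$ be the average of $e^{-U_t}$ over $\Theta$. Since $U_{t-1}$ is convex and $u_t(\theta_t)=\eta$, the set $\{u_t\ge\eta\}$ has probability at least $1/4$ under the density of round $t$. On that set the weight falls by a factor of at least $e$, and elsewhere it does not grow. Thus

$$\Phi_t/\Phi_{t-1}\le1-\tfrac14(1-e^{-1})\le e^{-1/6},\qquad\text{so}\qquad\Phi_T\le e^{-T/6}.$$

Fix $\theta\in\Theta$ and put $r=\eta/(96H)$. Each $u_t$ has oscillation at most $2+2H\le4H$ on $\Theta$. Hence $U_T\le U_T(\theta)+T/24$ on $(1-r)\theta+r\Theta$. This set has relative volume $r^{K+S}\ge e^{-T/24}$. Therefore $\Phi_T\ge e^{-U_T(\theta)-T/12}$, and so $U_T(\theta)\ge T/12$.

By the minimax theorem, the weights $x$ chosen by the algorithm satisfy

$$\min_{\theta\in\Theta}\sum_tx_tu_t(\theta)=\min_{\theta\in\Theta}\sum_t[u_t(\theta)]_+\ge\frac{\eta T}{12}.\tag{11}$$

**Step 5: The output policy.** Assume (9) and (10). By (3), choose $g$ with $F(d_{\widehat\pi})=\psi(g)+\langle g,d_{\widehat\pi}\rangle$. Choose $v$ from (7) for $\widehat\pi$ and $g$. These choices depend on the data, which is allowed because (10) and (11) hold uniformly.

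The definition of $q_t$ gives $-\langle g-g_t,q_t\rangle\le\psi(g)-\psi(g_t)$. Together with (9), this yields

$$u_t(g,v)\le3\eta-F^*+\psi(g)+g(z_t)+\Lambda^+_{z_t}(v)+\big[\widehat D_t(v)-\Lambda^+_{z_t}(v)\big]_+.$$

Multiply by $x_t\in[0,1]$ and sum over $t$. By (4), the total weights of the actions at each state are proportional to $\widehat\pi(\cdot|s)$, so (7) applies state by state. Using (10) and (11), we obtain

$$\frac{\eta T}{12}\le\Big(\sum_tx_t\Big)\big(F(d_{\widehat\pi})-F^*+4\eta\big)+\frac{\eta T}{16}.$$

The product must be positive, so $F(d_{\widehat\pi})>F^*-4\eta=F^*-\varepsilon$. ∎

**Implications.** With $R=0$ and $\lambda=1$, the learned policy satisfies $D_{OT}(p_{\widehat\pi},p_r)\le D_{OT}(p_\pi,p_r)+\varepsilon$ for every $\pi$. This is the safety property of [1, Theorem 1], up to $\varepsilon$, without knowledge of the dynamics. For the unnormalized discounted objective $J/(1-\gamma)$, the bound is $\widetilde O(SAL^2(1-\gamma)^{-3}\varepsilon^{-2})$, compared with $(1-\gamma)^{-4}$ in [5].

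For the next two theorems, the *pure OT problem* is (2) for a discounted MDP with $H=1/(1-\gamma)$, $R=0$, $\lambda=1$, and squared Euclidean cost on a regular simplex with unit edges. Thus $L=1$. An algorithm *solves* it if, on every instance, it returns an $\varepsilon$-optimal policy with probability at least $0.9$.

**Theorem 2.** *Let $S,A,H\ge2$ and $\varepsilon\le1/64$. If an algorithm solves the pure OT problem with at most $N$ queries, then $N=\Omega(SAH/\varepsilon^2)$.*

**PROOF.** We adapt the standard rare-exit construction [7]. Put $k=S-1$ and $\alpha=64\varepsilon$. There are states $1,\dots,k$, on which $\mu$ is uniform, and an absorbing state $0$. Let $p_r=e_0$. Each state $j$ has a special action $a_j$, drawn independently and uniformly. Action $a$ moves $j$ to $0$ with probability $(1+\alpha\mathbf 1\{a=a_j\})/(2H)$ and otherwise stays at $j$.

With $\pi_j=\pi(a_j|j)$,

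$$D_{OT}(p_\pi,p_r)=1-\frac1k\sum_j\phi(\alpha\pi_j),\qquad\phi(y)=\frac{\gamma(1+y)}{2+\gamma(1+y)}.$$

Since $\phi'\ge1/16$ on $[0,1]$, an $\varepsilon$-optimal policy has $k^{-1}\sum_j\pi_j\ge3/4$. Hence $k^{-1}\sum_j\mathbb E\widehat\pi_j\ge0.675$.

Let $N_j$ count the queries at state $j$, and put $M=10N/k$. Markov's inequality gives $k^{-1}\sum_j\Pr(N_j>M)\le0.1$.

Fix $j$ and the other special actions. Stop the algorithm just before $N_j$ would exceed $M$. Let $Y_a=\widehat\pi(a|j)$ if it is not stopped, and $Y_a=0$ otherwise. Let $Q_a$ be the law of this run when $a_j=a$, and $Q_\varnothing$ its law when $j$ has no special action. Let $m_a$ be the expected number of queries at $(j,a)$ under $Q_\varnothing$, so that $\sum_am_a\le M$.

The chain rule and the Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ give $\mathrm{KL}(Q_\varnothing\|Q_a)\le m_a\alpha^2/H$. Since $\sum_aY_a\le1$, Pinsker's and Jensen's inequalities give

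$$\frac1A\sum_a\mathbb E_{Q_a}Y_a\le\frac1A+\sqrt{\frac{M\alpha^2}{2AH}}.$$

Therefore $0.675\le0.1+0.5+\sqrt{5N\alpha^2/(kAH)}$, and so $N\ge kAH/(900\alpha^2)$. ∎

**Implications.** Theorem 1 is optimal in $S$, $A$, $H$ and $\varepsilon$ simultaneously, up to logarithms. In the worst case, an OT penalty is as costly to learn as a single linear reward.

Call an algorithm *oblivious* if it fixes the number of queries at every pair, possibly at random, before seeing any sample. It may know everything except the transition kernel.

**Theorem 3.** *Let $S\ge6$, $A,H\ge2$ and $\varepsilon\le1/192$. If an oblivious algorithm solves the pure OT problem with at most $N$ queries, then $N=\Omega(S^2AH/\varepsilon^2)$. Conversely, $\widetilde O(S^2AH/\varepsilon^2)$ oblivious queries suffice.*

**PROOF.** We hide a paired perturbation [21] behind a rare exit, as in [12], and force the policy to cancel it. Put

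$$k=\lfloor(S-2)/4\rfloor,\qquad\alpha=96\varepsilon\le\tfrac12,\qquad w(y)=\frac{\gamma^2y}{1+\gamma y},\qquad w_1=w(1)\in[\tfrac16,\tfrac12].$$

The states are a hub $o$, a dummy state $\bot$, candidates $f_1,\dots,f_k$, controls $c_1,\dots,c_k$, and $2k$ leaves $(j,\pm)$. Any remaining states are unused. The law $\mu$ puts mass $1/2$ on $o$ and $1/(2k)$ on each control. The target $p_r$ puts mass $\omega=(\gamma+w_1)/(4k)$ on each leaf and the rest on $\bot$.

These data determine the law of the algorithm's allocation. Among the $kA$ pairs at candidate states, some pair $z^*=(f^*,a^*)$ receives at most $N/(kA)$ queries in expectation. For $\sigma\in\{\pm1\}^k$, define the transitions as follows.

- The hub moves to $f^*$.
- At $c_j$, one action leads to $(j,+)$ and all others lead to $(j,-)$.
- The pair $z^*$ moves to $(j,\pm)$ with probability $(1\pm\alpha\sigma_j)/(2kH)$, and otherwise stays at $f^*$.
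- All other pairs are self-loops.

For a policy $\pi$, let $y=\pi(a^*|f^*)$, and let $(1\pm b_j)/2$ be its probabilities of moving from $c_j$ to $(j,\pm)$. An absorbing state reached at time $t$ receives discounted weight $\gamma^t$. Hence

$$p_\pi(j,\pm)=\frac{\gamma(1\pm b_j)+w(y)(1\pm\alpha\sigma_j)}{4k}\le\omega\pm\frac{\gamma b_j+w_1\alpha\sigma_j}{4k}.$$

Since $\bot$ is never visited,

$$D_{OT}(p_\pi,p_r)=\sum_s[p_r(s)-p_\pi(s)]_+\ge p_r(\bot)+\frac1{4k}\sum_j|\gamma b_j+w_1\alpha\sigma_j|.$$

The value $p_r(\bot)$ is attained by $y=1$ and $b_j=-w_1\alpha\sigma_j/\gamma$.

From the output policy, guess $\sigma_j=1$ if $b_j<0$, and $\sigma_j=-1$ otherwise. Each wrong guess contributes at least $\alpha/(24k)$ to the lower bound on the excess cost. An $\varepsilon$-optimal policy therefore makes at most $k/4$ wrong guesses. The expected fraction of wrong guesses is thus at most $0.325$.

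Flipping $\sigma_j$ changes only the law at $z^*$. The KL divergence per query there is

$$\frac{\alpha}{kH}\log\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2}{kH}.$$

For uniform $\sigma$, Pinsker's inequality shows that each guess is wrong with probability at least $\frac12\big(1-\sqrt{3N\alpha^2/(2k^2AH)}\big)$. Comparing this with $0.325$ gives $N\ge k^2AH/(13\alpha^2)$.

For the converse, run our algorithm without replacing any batch, using $n=\lceil32H\eta^{-2}\log(2K|\mathcal N|/\delta)\rceil$ and $\delta=0.1$. By (5) and the net from Step 3, with probability at least $1-\delta$,

$$\Lambda_z^-(v)-\eta/16\le\widehat D_z(v)\le\Lambda_z^+(v)+\eta/16$$

for all $z$ and all $v\in[0,H]^{\mathcal S}$. Then (8) and (10) hold, and the rest of the proof of Theorem 1 is unchanged. The number of queries is $Kn=\widetilde O(S^2AH/\varepsilon^2)$. ∎

**Implications.** Sampling every pair equally and then planning is minimax optimal for a linear reward [9], [19]. For OT risk, equal sampling loses a factor $S$, whatever is done with the data afterwards.

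Theorem 4 of [1] concerns the set $B_\tau=\{s:D_{OT}(p_s,p_r)\le\tau\}$. The symbol $p_s$ is not defined there, and we read it as the point mass $e_s$.

**Theorem 4.**

*(a) For every $\kappa\in(0,1)$, there is a three-state instance satisfying Assumption 1, with squared Euclidean cost, in which every OT minimizer has $p_\pi(B_1)=0$ while another policy has $p_\pi(B_1)=1-\kappa$.*

*(b) Under Assumption 1, consider any finite family of known requirements $\langle y_i,d_\pi\rangle\ge b_i$ with $y_i\in[0,1]^{\mathcal Z}$, such as lower bounds on the visit frequencies of sets of states. Suppose some policy meets them all with a known margin $\zeta\in(0,1]$. Let $0<\varepsilon\le L$. Then $\widetilde O(SAHL^2/(\zeta^2\varepsilon^2))$ queries suffice to find, with probability at least $1-\delta$, a policy that meets every requirement exactly and maximizes $J$ among such policies up to $\varepsilon$. The bound, including its logarithms, does not depend on the number of requirements.*

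**PROOF.** (a) Take the states $-1,0,1$ on the line and $p_r=(e_{-1}+e_1)/2$. Then $D_{OT}(e_0,p_r)=1$ and $D_{OT}(e_{\pm1},p_r)=2$, so $B_1=\{0\}$. One action draws the next state from $p_r$. The other moves to $0$ with probability $1-\kappa$ and otherwise draws from $p_r$. This is a restart kernel, so Assumption 1 holds with $H=1/\kappa$.

Always taking the first action has OT cost zero. Hence every minimizer has $p_\pi=p_r$ and $p_\pi(B_1)=0$. Always taking the second action gives $p_\pi(B_1)=1-\kappa$.

(b) We use a standard exact penalty. Put $F=J/L$, $\varepsilon'=\varepsilon/L$, and $G(d)=\min_i(\langle y_i,d\rangle-b_i)$. Let $F_c$ be the maximum of $F(d_\pi)$ subject to $G(d_\pi)\ge0$. Let $d^\circ$ be the occupancy measure of a policy with $G(d^\circ)\ge\zeta$. The function

$$\widetilde F(d)=F(d)-\frac2\zeta\Big[\frac{\zeta\varepsilon'}2-G(d)\Big]_+$$

is concave and $(3/\zeta)$-Lipschitz.

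Mix a constrained optimum with $d^\circ$, giving $d^\circ$ the weight $\varepsilon'/2$. The mixture has no penalty, so $\max_\pi\widetilde F(d_\pi)\ge F_c-\varepsilon'/2$. Theorem 1 with accuracy $\varepsilon'/2$ then gives, within the stated number of queries,

$$F(d_{\widehat\pi})\ge\widetilde F(d_{\widehat\pi})\ge F_c-\varepsilon'.$$

Suppose $G(d_{\widehat\pi})=-u<0$. Mixing $d_{\widehat\pi}$ with $d^\circ$ at weight $u/(u+\zeta)$ restores feasibility, so $F(d_{\widehat\pi})\le F_c+u/\zeta$. Then $\widetilde F(d_{\widehat\pi})\le F_c-\varepsilon'-u/\zeta$, a contradiction. ∎

**Implications.** Visits to designated safe sets have to be required explicitly. Doing so for every subset of states at once has the same sample complexity, up to logarithms, as the optimal bound for one strictly enforced constraint [10].

## V. DISCUSSION

The savings in Theorem 1 have two sources. Replacing a batch after its selection keeps the current batches valid at the iterates, and the selected batches need to be accurate only on average. This avoids the factor $S$ that uniform estimation requires. The exponential drifts account for variance at a cost of only $\eta$ in (6) and (7), which saves a factor $H$.

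The results have limits. They use a simulator and a bound $H$ that holds for all policies. They do not cover a nonzero discounted reward combined with an undiscounted penalty. The lower bound in Theorem 3 uses a high-dimensional state geometry, and oblivious sampling may do better in low dimension.

We have also not analyzed running time. For the OT objective, the algorithm solves $T+1$ linear programs and computes $T$ means of explicit log-concave densities. Step 4 of the proof needs only halfspace mass $1/4$, which leaves room to approximate these means by random walks [15], [16].

## VI. CONCLUSIONS

OT risk-aware RL has sample complexity $\widetilde\Theta(SAH/\varepsilon^2)$ with adaptive queries and $\widetilde\Theta(S^2AH/\varepsilon^2)$ with oblivious queries. The adaptive upper bound holds for all Lipschitz concave objectives. It turns the safety statement of [1] into a finite-sample guarantee, and it supplies a valid replacement for the visitation claim. Whether the same rate can be reached from trajectories alone is left open.
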